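# Comparing Complier Effects Under Additive Heterogeneity: A Conic Obstruction and Its Statistical Cost

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huber and Lee (2026) compare complier effects across groups at equal treatment propensity scores. This fixes the range of the unobservable, but the remaining covariates may still differ. We study when both can be held fixed, given a binary instrument, two groups, and a marginal treatment effect that is additive in the remaining covariates. Even then, every comparison of average complier effects can have the wrong sign. We show that identification is a rigidity problem for a planar bar framework built from the propensity scores. When the two scores follow index models and have connected two-dimensional support, a probit link identifies every supported contrast. A logit link fails exactly when the group coefficient is nonzero and equal in both instrument arms, the two scores have disjoint ranges, and the complier interval is not centered at one half. The cause is that the scores then lie on a conic. For Lipschitz effects and regular designs with rectangular support, the minimax risk has order $n^{-2/5}$ plus an explicit term that measures proximity to a conic. Signed balancing weights attain this rate when the first stage is root-$n$ consistent.

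## 1 Introduction

A difference in local average treatment effects between two groups has three possible sources. The groups may respond differently to treatment, their compliers may differ in unobserved resistance to treatment, or their compliers may differ in other covariates. Huber and Lee (2026) remove the second source by conditioning on the treatment propensity scores under both values of a binary instrument. The result is their first informative conditional local average treatment effect, $\text{ICLATE}_1$. They point out that the third source remains. It disappears under their Assumption 7, which says that the excluded covariates do not modify the effect at all.

For an example, suppose that older applicants to a training program are less likely to enroll, and that education raises enrollment. An older and a younger applicant with the same propensity scores will tend to differ in education. Two applicants with the same education will have different propensity scores, and hence comply over different ranges of the unobservable. Matching on either dimension unbalances the other.

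We ask how far this can be overcome. We replace homogeneity by additivity: the marginal treatment effect in group $j\in\{0,1\}$ is $m_j(v)+g(w)$, where $v$ is the unobservable and $w$ collects the excluded covariates. All three functions are unknown, and the untreated outcome is unrestricted. The target is the average of $m_1-m_0$ over an interval of $v$, which holds both $v$ and $w$ fixed.

We obtain three sets of results. First, suppose that group membership raises the midpoint of the complier interval at every $w$. Then every conditional complier effect in one group can exceed every conditional complier effect in the other, although the true contrast has the opposite sign. No choice of conditioning set or nonnegative weights repairs this. If $g$ may also depend on the group or on $v$, the sign is not identified by any method.

Second, under additivity the contrast can nevertheless be identified. Plot the propensity score of one group against that of the other, once for each instrument value. Suppose that this gives two increasing arcs, one of them nowhere straight, and that the two scores have connected two-dimensional support. Then a supported contrast is unidentified if and only if the arcs are disjoint, lie on a common conic, and an explicit linear functional of that conic is nonzero. This separates the probit from the logit model. For smooth first stages whose four scores have pairwise independent gradients, we show that at most three directions are unidentified beyond normalizations, and that three can occur.

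Third, for Lipschitz $m_j$ and a class of regular designs, we determine the minimax risk up to constants, uniformly over the class. Take a logit model whose nonzero group coefficient differs by $\tau$ between the instrument arms, and an interval not centered at one half. The risk then has order
$$n^{-2/5}+\min\{1,\;(|\tau|\sqrt n)^{-1}\}.$$
The lower bound holds even if the propensity scores are known.

Several literatures are related. Additive separability is common in work on marginal treatment effects (Carneiro, Heckman and Vytlacil, 2011; Brinch, Mogstad and Wiswall, 2017). It is usually imposed on both potential outcome means and for all covariates, which makes $m_1-m_0$ constant. We restrict only the difference of the means, and our negative results use that freedom. Pan, Wang, Zhang and Zhou (2024) obtain identification from linear outcome equations and a nonlinear propensity score. Feng (2019) matches propensity scores across covariate values. Mogstad, Santos and Torgovitsky (2018) compute bounds in general marginal treatment effect models by linear programming. Our Proposition 2 is a null-space statement in their spirit, and our contribution is to determine the null space. Bearth and Lechner (2025) balance covariates across groups under selection on observables.

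The geometric ideas come from rigidity theory. The conic criterion for finite complete bipartite frameworks is due to Bolker and Roth (1980), and the associated motion to Whiteley (1984). We prove the continuous and quantitative versions needed here. To our knowledge, the connection with instrumental variables is new. The count in Theorem 2 adapts Bol's bound on the rank of a web (Blaschke and Bol, 1938). The estimator follows the minimax linear approach of Donoho (1994) and Armstrong and Kolesár (2021), and we analyze it by comparison with oracle weights, as in Hirshberg and Wager (2021).

Section 2 gives the setting and Section 3 the limits of averaging. Section 4 treats identification, Section 5 defines the estimator, and Section 6 gives the minimax rate. Section 7 concludes. All proofs are in the appendices.

## 2 IV setting and notation

We observe an outcome $Y$, a binary treatment $D$, a binary instrument $Z$, and covariates $X=(\tilde X,W)$. The covariate of interest $\tilde X\in\{0,1\}$ defines two groups, and $W$ collects the excluded covariates. With $\pi(z,j,w)=\Pr(D=1\mid Z=z,\tilde X=j,W=w)$, write
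$$a_j(w)=\pi(0,j,w),\qquad b_j(w)=\pi(1,j,w),\qquad \ell_j=b_j-a_j,$$
and let $e_{zj}(w)=\Pr(Z=z,\tilde X=j\mid W=w)$.

**Assumption 1 (IV model and overlap).** $Y=Y(D)$ with integrable potential outcomes, and $D=1\{V\le\pi(Z,\tilde X,W)\}$. The variable $V$ is uniform on $[0,1]$ and independent of $X$, and $(Y(0),Y(1),V)\perp Z\mid X$. The functions $e_{zj}$ are positive and the $\ell_j$ are bounded below by a positive constant.

Positivity of $e_{zj}$ means that both groups occur at each $w$. Let $\Delta_j(w,v)=E[Y(1)-Y(0)\mid \tilde X=j,W=w,V=v]$ be the marginal treatment effect of Heckman and Vytlacil (2005). The conditional complier effect is identified by the Wald ratio:
$$c_j(w)=\frac{E[Y\mid Z=1,X=(j,w)]-E[Y\mid Z=0,X=(j,w)]}{\ell_j(w)}=\frac1{\ell_j(w)}\int_{a_j(w)}^{b_j(w)}\Delta_j(w,v)\,dv. \tag{2.1}$$

**Assumption 2 (Additivity in the excluded covariates).** $\Delta_j(w,v)=m_j(v)+g(w)$ for bounded measurable functions $m_0,m_1,g$.

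For $\pi'<\pi''$, the parameter of interest is
$$\theta=\theta(m)=\frac1{\pi''-\pi'}\int_{\pi'}^{\pi''}\{m_1(v)-m_0(v)\}\,dv .$$
Assumption 7 of Huber and Lee corresponds to $g=0$. In that case $\theta$ is the difference in $\text{ICLATE}_1$ between the groups. In general, that difference equals $\theta$ plus the gap between the group means of $g(W)$ at the score pair $(\pi',\pi'')$.

A *structure* is a law of $(Y(0),Y(1),V,D,Z,X)$ satisfying Assumption 1, and its *design* is the law of $(D,Z,X)$. We call $\theta$ *identified* at a design if all structures with that design that satisfy Assumption 2 and share a law of $(Y,D,Z,X)$ also share the value of $\theta$.

## 3 Limits of averaging complier effects

Let $\bar v_j=(a_j+b_j)/2$ be the mean of $V$ among compliers in cell $(j,w)$.

**Proposition 1 (Sign reversal).** *Fix a design with $\bar v_1(w)-\bar v_0(w)\ge\delta>0$ for all $w$.*

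*(i) There is a structure with binary outcomes, satisfying Assumption 2, in which $m_1-m_0\equiv-\delta/8$, while $c_0(w)=0$ and $c_1(w)\ge\delta/8$ for all $w$.*

*(ii) Replace $g(w)$ in Assumption 2 by either $g(j,w)$ or $g(w,v)$. Then there are two observationally equivalent structures with binary outcomes, one with $\Delta_1>\Delta_0$ everywhere and one with $\Delta_1<\Delta_0$ everywhere.*

In part (i), any average of $c_1$ exceeds any average of $c_0$. This covers $\text{ICLATE}_1$ at every score pair, and every refinement of its conditioning set. Part (ii) shows that Assumption 2 cannot admit either of the two remaining pairwise interactions. The question is therefore whether $\theta$ can be recovered under Assumption 2 by other means than averaging.

## 4 Identification

### 4.1 Propensity scores as a bar framework

Regard $a(w)=(a_0(w),a_1(w))$ and $b(w)=(b_0(w),b_1(w))$ as points of a plane with coordinates $p=(p_0,p_1)$, and join them by a bar. To a pair $N=(N_0,N_1)$ of Lipschitz functions on $[0,1]$, attach the velocity field
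$$u_N(p)=\big(N_1(p_1),\,-N_0(p_0)\big).$$
Let $M_j(v)=\int_0^v m_j$. Differencing (2.1) across groups removes $g$ and gives the identified function
$$y_m:=\ell_0\ell_1(c_1-c_0)=\ell_0\int_{a_1}^{b_1}m_1-\ell_1\int_{a_0}^{b_0}m_0=(b-a)\cdot\{u_M(b)-u_M(a)\}. \tag{4.1}$$
The right side is half the rate at which the squared length of the bar changes under $u_M$. Thus the data reveal how fast each bar is stretched.

Call $N$ a *motion* if
$$(b-a)\cdot\{u_N(b)-u_N(a)\}=0\quad\text{for all }(a,b)\text{ in the support of }(a(W),b(W)). \tag{4.2}$$
The *trivial* motions $N_j(v)=k_j+\beta v$ correspond to the *rigid fields* $\rho(p)=(k_1+\beta p_1,-k_0-\beta p_0)$, which are the infinitesimal translations and rotations of the plane. They only change constants of integration and move a constant between $m_j$ and $g$. Write $\theta[N]=\theta(N_0',N_1')$.

**Proposition 2 (Identification as rigidity).** *Under Assumptions 1 and 2, $\theta$ is identified if and only if $\theta[N]=0$ for every motion $N$. Otherwise there are two observationally equivalent structures with binary outcomes whose values of $\theta$ have opposite signs.*

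### 4.2 The conic criterion

Let $S=a_0(W)$ and $T=b_0(W)$, with supports $I$ and $J$.

**Assumption 3 (Rank-preserving first stage and support).**

(i) The support of $(S,T)$ is the closure of a connected open set $\Omega\subset\mathbb R^2$.

(ii) $a_1(W)=\varphi_a(S)$ and $b_1(W)=\varphi_b(T)$ for increasing Lipschitz functions with Lipschitz inverses.

(iii) $\pi'\in I\cap\varphi_a(I)$ and $\pi''\in J\cap\varphi_b(J)$.

Part (i) requires two-dimensional variation in the scores, as Huber and Lee do. Part (ii) says that, within each instrument arm, both groups order the values of $W$ in the same way. It holds when a separate linear probit or logit with bounded covariates is specified in each arm. Part (iii) says that both ends of the interval are attained in both groups.

The points $A(s)=(s,\varphi_a(s))$, $s\in I$, and $B(t)=(t,\varphi_b(t))$, $t\in J$, trace two arcs $\Gamma_a$ and $\Gamma_b$. Let $A^j\in\Gamma_a$ be the point whose coordinate $j$ equals $\pi'$, and $B^j\in\Gamma_b$ the point whose coordinate $j$ equals $\pi''$. Let $\mathcal Q$ be the six-dimensional space of polynomials in $(p_0,p_1)$ of degree at most two, and define
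$$\kappa(q)=\frac{\partial_0q(A^1)+\partial_0q(B^1)+\partial_1q(A^0)+\partial_1q(B^0)}{\pi''-\pi'},\qquad q\in\mathcal Q .$$

**Theorem 1 (Conic criterion).** *Let Assumptions 1 to 3 hold, and suppose that at least one arc contains no line segment. Then $\theta$ is unidentified if and only if $\Gamma_a\cap\Gamma_b=\emptyset$ and some $q\in\mathcal Q$ with $\kappa(q)\neq0$ vanishes on $\Gamma_a\cup\Gamma_b$.*

The criterion involves only the design and does not require a known link function. For the usual links it takes the following form.

**Corollary 1 (Probit, logit, and linear first stages).** *Let $\pi(z,j,w)=F(H_z(w)+j\alpha_z)$ for bounded functions $H_0,H_1$, and let Assumptions 1 to 3 hold.*

*(i) If $F$ is the standard normal cdf, $\theta$ is identified for every $(\alpha_0,\alpha_1)$.*

*(ii) If $F$ is the logistic cdf, $\theta$ is unidentified if and only if $\alpha_0=\alpha_1\ne0$, $I\cap J=\emptyset$, and $\pi'+\pi''\neq1$.*

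*(iii) If $F$ is the identity, $\theta$ is unidentified whenever $\alpha_0+\alpha_1\neq0$.*

In the logit model, a common odds ratio $\lambda=e^{\alpha}\ne1$ places both arcs on the hyperbola
$$q_\lambda(p)=p_1(1-p_0)-\lambda p_0(1-p_1)=0 .$$
The unidentified direction is then explicit:
$$N_0(v)=\pm\{1+(\lambda-1)v\},\qquad N_1(v)=\pm\{\lambda-(\lambda-1)v\}, \tag{4.3}$$
with the plus sign on the range of $a_j$ and the minus sign on the range of $b_j$.

*Remark 1.* The logit failure is specific to two groups. Suppose that a third group satisfies Assumptions 1 and 2 with the same $g$, and has odds ratio $\lambda'\notin\{1,\lambda\}$ relative to group 0 in both arms. Then $\theta$ is identified.

### 4.3 First stages that do not preserve ranks

Under Assumption 3(ii), $a_0$ and $a_1$ have the same level sets. The next result treats the opposite case, which can arise when the group interacts with $W$ in the first stage.

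**Theorem 2 (At most three unidentified directions).** *Let Assumption 1 hold, and let the support of $W$ be the closure of a connected open Euclidean set $\mathcal W$. Suppose that $a_0,b_0,a_1,b_1$ are infinitely differentiable on $\mathcal W$, with pairwise linearly independent gradients at every point. Let $d$ be the maximal rank of the four gradients, and regard $N_j$ as a function on $a_j(\mathcal W)\cup b_j(\mathcal W)$.*

*Then the motions, modulo trivial ones, form a space of dimension at most $3$, $1$, or $0$ for $d=2$, $3$, or $4$, respectively. Each bound is attained.*

By Proposition 2, $d=4$ identifies $\theta$ under Assumption 2 whenever $\pi'$ and $\pi''$ belong to these sets for both groups.

## 5 Estimation

We observe $n$ independent copies of $(Y,D,Z,X)$. Let $\mathcal M$ be the set of pairs $m=(m_0,m_1)$ whose components are bounded by one and have Lipschitz constant at most one. The score
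$$\Xi=\frac{(2Z-1)(2\tilde X-1)\,\ell_{1-\tilde X}(W)\,Y}{e_{Z\tilde X}(W)}$$
satisfies $E[\Xi\mid W]=y_m(W)$ by (2.1) and (4.1). The estimator has two steps.

**Step 1 (Nuisance functions).** Obtain $[0,1]$-valued estimates $\hat a_j,\hat b_j,\hat e_{zj}$ from an independent sample, on which we condition throughout. Let $\delta_n$ be their largest error in supremum norm. Substitute them into $\Xi$, and into the integral expression in (4.1), to obtain $\hat\Xi_i$ and $\hat y_m$.

**Step 2 (Signed balancing weights).** Let $\hat\gamma\in\mathbb R^n$ minimize the strictly convex function
$$\hat R(\gamma)^2=\sup_{m\in\mathcal M}\Big\{\sum_{i}\gamma_i\,\hat y_m(W_i)-\theta(m)\Big\}^2+\sum_i\gamma_i^2,$$
and set $\hat\theta=\sum_i\hat\gamma_i\hat\Xi_i$.

Each score compares the groups at the same $W$, which removes $g$. The weights then balance the unobservable in each group against the uniform distribution on $(\pi',\pi'']$, and they may be negative. The procedure does not estimate $g$, the arcs, or the distribution of $W$.

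## 6 Minimax theory

For $p\in\mathbb R^2$ write $\bar p=(1,p_0,p_1)^\top$.

**Assumption 4 (Regular design).** Assumption 3 holds, $(S,T)$ has support $I\times J$, and for a constant $L\ge1$:

(i) The density $f$ of $(S,T)$ lies in $[1/L,L]$ on $I\times J$, and $e_{zj},\ell_j\ge1/L$.

(ii) Both $\varphi_a$ and $\varphi_b$ are twice continuously differentiable, with $1/L\le\varphi'\le L$ and $|\varphi''|\le L$.

(iii) The eigenvalues of $\int_I\bar A\bar A^\top ds$ and $\int_J\bar B\bar B^\top dt$ are at least $1/L$.

(iv) The points $\pi'$ and $\varphi_a^{-1}(\pi')$ are at least $1/L$ from the ends of $I$. The points $\pi''$ and $\varphi_b^{-1}(\pi'')$ are at least $1/L$ from the ends of $J$.

Part (iii) keeps each arc away from straight lines. Nothing keeps the arcs away from a common conic.

For $q\in\mathcal Q$, let $\|q\|$ be the Euclidean norm of its coefficients, and let
$$\|q\|_\Gamma^2=\int_Iq(A(s))^2ds+\int_Jq(B(t))^2dt .$$
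Identifying $q$ with its coefficient vector, write $\|q\|^2_\Gamma=q^\top Gq$ and $\kappa(q)=\kappa^\top q$. Define
$$\omega_n=\max\{\kappa(q):\|q\|^2+n\|q\|_\Gamma^2\le1\}=\{\kappa^\top(\mathrm{Id}+nG)^{-1}\kappa\}^{1/2},\qquad r_n=n^{-2/5}+\omega_n .$$
Given a design, let $\mathcal P$ be the set of structures with that design that satisfy Assumption 2 with $m\in\mathcal M$, $|g|\le1$ and $|Y|\le1$.

**Theorem 3 (Minimax rate).** *Let the design satisfy Assumption 4. There is a constant $C$, depending only on $L$, such that the following hold for all $n\ge1$.*

*(i) Every estimator $\tilde\theta$, even one that uses the true design, satisfies*
$$\sup_{\mathcal P}\{E(\tilde\theta-\theta)^2\}^{1/2}\ge r_n/C .$$

*(ii) If $\delta_n\le1/(2L)$, the estimator of Section 5 satisfies*
$$\sup_{\mathcal P}\{E(\hat\theta-\theta)^2\}^{1/2}\le C(1+\sqrt n\,\delta_n)^2\,r_n .$$

The bounds match when $\delta_n=O(n^{-1/2})$, the accuracy of regular, correctly specified parametric first stages. The design then affects the order of the risk only through the $6\times6$ matrix $G$ and the vector $\kappa$.

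For a fixed design whose arcs share no conic, $G$ is invertible and $r_n\asymp n^{-2/5}$. This is a one-dimensional nonparametric rate, whatever the dimension of $W$ and however rough $g$ is. For comparison, the estimator of $\text{ICLATE}_1$ in Huber and Lee, which does not assume additivity, converges more slowly than $n^{-1/3}$ for binary $\tilde X$. Near a conic, the second term of $r_n$ can dominate.

**Corollary 2 (Weak identification in the logit model).** *Fix intervals $I,J\subset(0,1)$, a number $\alpha\neq0$, and $\pi',\pi''$ with $\pi'+\pi''\ne1$. Consider logit designs with $\alpha_0=\alpha$ and $\alpha_1=\alpha+\tau$, $|\tau|\le1$, that satisfy Assumption 4 with a fixed $L$. Uniformly in $n$ and $\tau$,*
$$r_n\asymp n^{-2/5}+\min\{1,(|\tau|\sqrt n)^{-1}\}.$$

Along a sequence of such designs, with the design known, uniformly consistent estimation is therefore possible exactly when $|\tau|\sqrt n\to\infty$. The rate $n^{-2/5}$ is attainable exactly when $|\tau|\gtrsim n^{-1/10}$.

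## 7 Conclusion

Conditioning on propensity scores cannot in general hold the excluded covariates fixed along with the unobservable, and neither can any other averaging of complier effects. Signed weights can do so when the effect is additive in those covariates, provided the scores form a sufficiently rigid framework. For rank-preserving first stages with a nowhere straight arc, the only obstruction is a conic through both arcs. In regular designs, proximity to such a conic determines the minimax risk.

We have not derived a limit distribution for the estimator, and we do not claim that its dependence on $\delta_n$ is optimal when the first stage converges more slowly than $n^{-1/2}$.

# Appendices

## A Proofs of the identification results

### A.1 Preliminary lemmas

**Lemma A.1 (Realization).** *Fix a design and measurable functions $|\Delta_j(w,v)|\le1/2$, and define $c_j$ by the last expression in (2.1). There is a structure with binary outcomes, this design, and this marginal treatment effect, for which*
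$$\Pr(Y=1\mid D,Z,\tilde X=j,W=w)=\tfrac12+ZD\,\ell_j(w)c_j(w)/b_j(w).$$

*Proof.* Draw $V$ uniformly and independently of $(Z,X)$. Given $(Z,X,V)$, draw Bernoulli potential outcomes with means
$$\tfrac12-\Delta_j(w,V)1\{V\le a_j(w)\}\ \text{ for }Y(0),\qquad \tfrac12+\Delta_j(w,V)1\{V>a_j(w)\}\ \text{ for }Y(1).$$
The means differ by $\Delta_j$. Untreated units have $V>a_j$, and treated units with $Z=0$ have $V\le a_j$. In both cases $Y$ has mean $1/2$. If $Z=D=1$, then $V$ is uniform on $[0,b_j]$, which gives the stated mean. $\square$

For $\xi(s),\eta(t)\in\mathbb R^2$, define the three-vectors $\bar\xi=(-A\cdot\xi,\ \xi)$ and $\bar\eta=(-B\cdot\eta,\ \eta)$. Then $\bar\xi\cdot\bar A=\bar\eta\cdot\bar B=0$. A subscript $*$ selects the last two coordinates of a three-vector. The rigid fields are exactly the maps $\rho(p)=(K\bar p)_*$ with $K$ a skew-symmetric $3\times3$ matrix, and in that case $(-p\cdot\rho(p),\rho(p))=K\bar p$.

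For a function $y$ on a rectangle $I'\times J'\subset I\times J$, let $G_a=\int_{I'}\bar A\bar A^\top ds$ and $G_b=\int_{J'}\bar B\bar B^\top dt$. When the inverses exist, put
$$U_a(s)=-G_b^{-1}\!\int_{J'}y(s,t)\bar B(t)\,dt,\qquad U_b(t)=-G_a^{-1}\!\int_{I'}\{y(s,t)+U_a(s)\cdot\bar B(t)\}\bar A(s)\,ds. \tag{A.1}$$
Note that $G_a$ is invertible exactly when $A(I')$ is not contained in a line, and likewise for $G_b$.

**Lemma A.2 (Reconstruction).** *Let $\xi,\eta$ be continuous and $y(s,t)=\{B(t)-A(s)\}\cdot\{\eta(t)-\xi(s)\}$. Suppose that $G_b$ is invertible, and put $K=\int_{J'}\bar\eta\bar B^\top dt\;G_b^{-1}$.*

*(i) $\bar\xi=U_a-K^\top\bar A$.*

*(ii) If $G_a$ is also invertible, then $\bar\eta=U_b+K\bar B$.*

*(iii) For any matrix $K$, the identities in (i) and (ii) imply the following, with $q(p)=\bar p^\top K\bar p/2$ and a rigid field $\rho$:*
$$2q(A)=U_a\cdot\bar A,\qquad 2q(B)=-U_b\cdot\bar B, \tag{A.2}$$
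$$\xi=U_{a*}-\nabla q(A)+\rho(A),\qquad \eta=U_{b*}+\nabla q(B)+\rho(B). \tag{A.3}$$

*Proof.* Expanding gives $-y=\bar\xi\cdot\bar B+\bar A\cdot\bar\eta$. Multiply by $G_b^{-1}\bar B$ and integrate over $t$ to obtain (i). Hence $-y-U_a\cdot\bar B=\bar A\cdot(\bar\eta-K\bar B)$. Multiply by $G_a^{-1}\bar A$ and integrate over $s$ to obtain (ii).

Taking inner products of (i) with $\bar A$ and of (ii) with $\bar B$ gives (A.2). For (A.3), split $K=K^{\rm sym}+K^{\rm skew}$, note that $(K^{\rm sym}\bar p)_*=\nabla q(p)$, and set $\rho(p)=(K^{\rm skew}\bar p)_*$. $\square$

Define $s^j,t^j$ by $A(s^j)=A^j$ and $B(t^j)=B^j$. Indexing the components of $\xi$ and $\eta$ by $0,1$, let
$$\Lambda(\xi,\eta)=\frac{\eta_0(t^1)-\xi_0(s^1)+\eta_1(t^0)-\xi_1(s^0)}{\pi''-\pi'} .$$
Substitution shows that
$$\Lambda(u_N\circ A,u_N\circ B)=\theta[N],\qquad \Lambda(\rho\circ A,\rho\circ B)=0,\qquad \Lambda(-\nabla q\circ A,\nabla q\circ B)=\kappa(q). \tag{A.4}$$
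Finally, since $\nabla q$ is affine, every $q\in\mathcal Q$ satisfies
$$(b-a)\cdot\{\nabla q(b)+\nabla q(a)\}=2\{q(b)-q(a)\}\qquad\text{for all }a,b\in\mathbb R^2. \tag{A.5}$$

### A.2 Proofs for Sections 3 and 4

**Proof of Proposition 1.** For (i), apply Lemma A.1 to $\Delta_j(w,v)=\{v-\bar v_0(w)-j\delta/2\}/4$. Then $c_j=(\bar v_j-\bar v_0-j\delta/2)/4$.

For (ii), take, respectively,
$$\Delta_j=\pm\frac{\bar v_j(w)-v}{2},\qquad \Delta_j=\pm\frac\delta4\Big\{j-\frac{v-\bar v_0(w)}{\bar v_1(w)-\bar v_0(w)}\Big\}.$$
In each case $|\Delta_j|\le1/2$, $c_j\equiv0$, and $\Delta_1-\Delta_0$ has the chosen sign. By Lemma A.1, both signs give the same observable law. $\square$

**Proof of Proposition 2.** Let two observationally equivalent structures have integrated effects $M$ and $\tilde M$. By (4.1), $N=M-\tilde M$ satisfies the equation in (4.2) almost surely, and by continuity on the whole support. Their values of $\theta$ differ by $\theta[N]$.

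Conversely, let $N$ be a motion with $\theta[N]\ne0$. For small $\epsilon$, take
$$m_j=\epsilon N_j',\qquad g=-\epsilon\{N_0(b_0)-N_0(a_0)\}/\ell_0. \tag{A.6}$$
Then $c_0=0$, and $c_1=0$ by (4.1). By Lemma A.1, $\epsilon$ and $-\epsilon$ give the same observable law, while $\theta=\pm\epsilon\theta[N]$. $\square$

**Proof of Theorem 1.** The argument is symmetric in the two arcs, so suppose that $\Gamma_b$ contains no segment. Let $N$ be a motion, $\xi=u_N\circ A$ and $\eta=u_N\circ B$.

*Step 1: local form.* We claim that on each closed rectangle $I'\times J'\subset\Omega$ with nonempty interior, there is a matrix $K$ with
$$\bar\xi=-K^\top\bar A,\qquad\bar\eta=K\bar B. \tag{A.7}$$
Here $y=0$ and $G_b$ is invertible. If $G_a$ is invertible, (A.7) is Lemma A.2.

Otherwise $A(s)=A(s_0)+(s-s_0)x$ runs along a line $\mathcal L$, for some vector $x\ne0$. By Lemma A.2(i), $\bar\xi$ is affine in $s$. Thus $\xi(s)=\xi(s_0)+(s-s_0)x'$ for some vector $x'$. Since $A\cdot\xi$ is also affine, $x\cdot x'=0$. It follows that $\xi=\rho\circ A$ on $I'$ for a rigid field $\rho$.

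By (4.2), $\eta(t)-\rho(B(t))$ is then orthogonal to $B(t)-A(s)$ for all $s\in I'$, so it vanishes when $B(t)\notin\mathcal L$. Such $t$ are dense in $J'$, because $\Gamma_b$ contains no segment. Hence $\eta=\rho\circ B$, and (A.7) holds with the skew-symmetric matrix of $\rho$.

*Step 2: global form.* The vectors $\bar B(t)$ span $\mathbb R^3$ on every subinterval. So $K$ is the same for any two rectangles whose interiors overlap. Because $\Omega$ is connected, one $K$ serves throughout, and by continuity (A.7) holds on all of $I$ and $J$. Lemma A.2(iii) with $U_a=U_b=0$ now gives a $q\in\mathcal Q$ that vanishes on both arcs, with
$$u_N=\rho-\nabla q\ \text{ on }\Gamma_a,\qquad u_N=\rho+\nabla q\ \text{ on }\Gamma_b. \tag{A.8}$$
By (A.4), $\theta[N]=\kappa(q)$.

*Step 3: necessity.* If $\theta$ is unidentified, choose $N$ with $\theta[N]\neq0$. Then $\kappa(q)\ne0$, so $q\ne0$. An arc contained in a union of two lines contains a segment. The zero set of $q$ is therefore a nondegenerate conic, on which $\nabla q\neq0$. At a common point of the two arcs, (A.8) would give $\nabla q=0$. So the arcs are disjoint.

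*Step 4: sufficiency.* Given disjoint arcs and such a $q$, define $u=(u_0,u_1)$ as $-\nabla q$ on $\Gamma_a$ and $\nabla q$ on $\Gamma_b$. Set
$$N_0(p_0)=-u_1(p),\qquad N_1(p_1)=u_0(p),\qquad p\in\Gamma_a\cup\Gamma_b. \tag{A.9}$$
By Assumption 3(ii), each arc defines $N_j$ as a Lipschitz function on a compact interval. By (A.5), $(b-a)\cdot\{u(b)-u(a)\}=0$ for all $a\in\Gamma_a$ and $b\in\Gamma_b$.

If such points have $a_0=b_0$, then $a_1\ne b_1$, and hence $u_1(a)=u_1(b)$. So the two definitions of $N_0$ agree wherever both apply. The same argument works for $N_1$. Extend both to Lipschitz functions on $[0,1]$. The result is a motion with $\theta[N]=\kappa(q)\ne0$. $\square$

**Proof of Corollary 1.** First let $\alpha_0=\alpha_1=0$. A motion satisfies $(N_1-N_0)(s)=(N_1-N_0)(t)$ on $\Omega$. The common value is constant on every rectangle in $\Omega$, and hence on $\Omega$. So $N_1-N_0$ is constant on $I\cup J$, and $\theta[N]=0$. From now on, some $\alpha_z=\alpha$ is nonzero.

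(i) Suppose that $q(\Phi(x),\Phi(x+\alpha))=0$ on an interval. By analyticity, this holds for all real $x$. As $x\to-\infty$,
$$\log\{\Phi(x)^i\Phi(x+\alpha)^k\}=-(i+k)x^2/2-k\alpha x+O(\log|x|).$$
The ratio of any two distinct monomials thus tends to zero or infinity, which forces $q=0$. So this arc contains no segment and lies on no conic, and Theorem 1 gives identification.

(ii) The arc with coefficient $\alpha$ lies on the nondegenerate hyperbola $q_\lambda=0$, where $\lambda=e^\alpha$. It contains no segment, and by Bézout's theorem the only elements of $\mathcal Q$ that vanish on it are multiples of $q_\lambda$. The other arc lies on this hyperbola exactly when $\alpha_0=\alpha_1$.

In that case both arcs belong to the graph of one function, so they are disjoint exactly when $I\cap J=\emptyset$. Since $\partial_0q_\lambda=-\lambda+(\lambda-1)p_1$ and $\partial_1q_\lambda=1+(\lambda-1)p_0$,
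$$\kappa(q_\lambda)=\frac{2(\lambda-1)(\pi'+\pi''-1)}{\pi''-\pi'}. \tag{A.10}$$
Theorem 1 gives the claim, and (A.9) gives (4.3).

(iii) The pair $N_0(v)=v^2$, $N_1(v)=v^2-(\alpha_0+\alpha_1)v$ is a motion, because both difference quotients equal $a_0+b_0$. It has $\theta[N]=-(\alpha_0+\alpha_1)$. $\square$

**Proof of Remark 1.** The difference $(N_0,N_1,N_2)$ of two observationally equivalent structures yields motions $(N_0,N_1)$ and $(N_0,N_2)$. In (A.8), their polynomials are $xq_\lambda$ and $x'q_{\lambda'}$ for scalars $x,x'$. Thus $N_0$ is affine on $I$ and on $J$. The difference between these two affine functions equals both $2x\{1+(\lambda-1)v\}$ and $2x'\{1+(\lambda'-1)v\}$. As $\lambda\neq\lambda'$, we get $x=x'=0$, so $\theta[(N_0,N_1)]=0$. $\square$

**Proof of Theorem 2.** Denote the four scores by $x_1,\dots,x_4$. A motion satisfies
$$\sum_{i=1}^4\mu_i(w)\,\nu_i(x_i(w))=0\quad\text{on }\mathcal W. \tag{A.11}$$
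Here each $\mu_i=\pm1/\ell_j$ is smooth and nonzero, and $\nu_i$ is the restriction of the relevant $N_j$ to $x_i(\mathcal W)$.

*Smoothness.* Near any point, use coordinates $(x_1,w')$. Solve (A.11) for $\nu_1(x_1)$ and average over $w'$ against a smooth probability density with small support. For each $i\ne1$, some partial derivative of $x_i$ in $w'$ is nonzero. In the $i$th integral we can therefore replace one coordinate of $w'$ by $x_i$. After this substitution, $x_1$ enters only through a smooth, compactly supported factor. So $\nu_1$ is smooth, and likewise each $\nu_i$.

*Counting.* Differentiating (A.11) $k$ times expresses
$$\sum_i\mu_i\,\nu_i^{(k)}(x_i)\,(\nabla x_i)^{\otimes k}$$
as a linear function of lower derivatives of the $\nu_i$, with smooth coefficients. Let $d_k$ be the rank of the four tensors $(\nabla x_i)^{\otimes k}$, so that $d_0=1$.

For each $i$, pairwise independence gives a product of three linear forms that vanishes at the other three gradients but not at $\nabla x_i$. Hence $d_3=4$ everywhere. The same argument with three of the gradients gives $d_2\ge3$.

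If $d_1=4$, then $d_2=4$. If $d_1=3$, write one gradient in a basis formed by the others. It has at least two nonzero coordinates, so its square has an off-diagonal term, and again $d_2=4$.

Since $d_3=4$, the third derivatives are linear functions, with smooth coefficients, of the vector $(\nu_i^{(k)}(x_i(w)))_{i\le4,\,k\le2}$. This vector therefore solves a homogeneous linear differential equation along every smooth path in $\mathcal W$. Its value at one point determines the motion.

Choose a point with $d_1=d$. Given the derivatives of lower order, those of order $k$ have at most $4-d_k$ degrees of freedom. The space of motions thus has dimension at most $3+(4-d)+(4-d_2)$, which is at most $6$, $4$, or $3$ for $d=2,3,4$. The trivial motions account for three dimensions.

*Sharpness.* For $w$ in a small ball around zero, let
$$a_0=\tfrac14+w_1,\qquad b_0=\tfrac34+w_2,\qquad a_1=a_0+\sigma,\qquad b_1=b_0+\sigma .$$
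The four $\nu_i$ can be chosen separately, because the ranges of $a_j$ and $b_j$ are separated. As $\ell_0=\ell_1$, (A.11) reads $\sum_i\pm\nu_i(x_i)=0$.

With $\sigma=w_1+w_2$ we have $d=2$. The $k$th powers of $w_1$, $w_2$, $2w_1+w_2$ and $w_1+2w_2$ satisfy $3-k$ independent linear relations for $k=0,1,2$. This gives six independent motions.

With $\sigma=w_3$ we have $d=3$. A nontrivial motion is given by $N_0=N_1$, equal to $0$ near $1/4$ and to $1$ near $3/4$. The bound for $d=4$ is zero and needs no example. $\square$

## B Proofs in Section 6

In the proof of Theorem 3, $C$ denotes constants that depend only on $L$. Since the support is a rectangle and $\ell_j\ge1/L$, the ranges of $a_j$ and $b_j$ are at least $1/L$ apart. In particular, $\pi''-\pi'\ge1/L$.

### B.1 Lower bound

**Proof of Theorem 3(i).** Let $P_0$ be the observable law in Lemma A.1 for $\Delta=0$, under which $\theta=0$. Let $P$ be the law for another $\Delta$, with parameter $\theta_P$. Because $\ell_j\le b_j$,
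$$\chi^2(P,P_0)\le4E[c_0(W)^2+c_1(W)^2].$$
If the right side is at most $1/(2n)$, then $\chi^2(P^n,P_0^n)\le e^{1/2}-1<1$, and the total variation distance is at most $1/2$. By Le Cam's two-point argument, any estimator then errs by at least $|\theta_P|/2$ with probability at least $1/4$ under one of the two laws. Its maximal root mean squared error is thus at least $|\theta_P|/4$. We construct two such alternatives.

*The term $\omega_n$.* Let $q$ attain the maximum that defines $\omega_n$. Define $N$ by (A.9), with $u=-\nabla q$ on $\Gamma_a$ and $u=\nabla q$ on $\Gamma_b$. Each $N_j$ is given on two intervals at least $1/L$ apart. Its $C^2$ norm there is at most $C$, by Assumption 4(ii) and $\|q\|\le1$. Extend it to $[0,1]$ with $C^2$ norm at most $C$.

Define $m$ and $g$ by (A.6). For small $\epsilon=\epsilon(L)$, Lemma A.1 applies and the structure lies in $\mathcal P$. By (4.1), (A.4) and (A.5),
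$$\theta_P=\epsilon\omega_n,\qquad c_0=0,\qquad c_1=\frac{2\epsilon\{q(b)-q(a)\}}{\ell_0\ell_1}.$$
Hence $E[c_1^2]\le C\epsilon^2\|q\|_\Gamma^2\le C\epsilon^2/n$, which is small enough for a suitable $\epsilon(L)$.

*The term $n^{-2/5}$.* Fix a smooth function $\phi$ supported in $(-1/L,1/L)$ with $\phi(0)=1$, and let $h=n^{-1/5}$. Take $m_0=g=0$, and let $m_1$ be the derivative of $\epsilon h^2\phi((v-\pi'')/h)$. For small $\epsilon(L)$, the structure again lies in $\mathcal P$.

The bump vanishes on the range of $a_1$, which contains $\pi'$. So $\theta_P\ge\epsilon h^2$. The density of $b_1(W)$ is at most $L^2$, so $E[c_1^2]\le C\epsilon^2h^5=C\epsilon^2/n$. The larger of the two lower bounds is at least $r_n/C$. $\square$

### B.2 Upper bound

Under Assumption 3, $y_m$ depends on $W$ only through $(S,T)$, and we also write $y_m(s,t)$.

**Lemma B.1 (Oracle weights).** *Under Assumption 4, there is a $\psi\in L^2(I\times J)$ with*
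$$\|\psi\|_2\le C\sqrt n\,r_n,\qquad \sup_{m\in\mathcal M}\Big|\iint\psi\,y_m\,ds\,dt-\theta(m)\Big|\le Cr_n .$$

*Proof.* For any $y\in L^2(I\times J)$, define $U_a,U_b$ by (A.1) on $I\times J$. They are linear in $y$. By Assumption 4(iii), their $L^2$ norms are at most $C\|y\|_2$.

Let $U_a^h,U_b^h$ be the moving averages of $U_{a*},U_{b*}$ over symmetric windows of half-width $h=n^{-1/5}/L$. By Assumption 4(iv), they are defined at the points $s^j,t^j$. Let $q^\dagger=n(\mathrm{Id}+nG)^{-1}\kappa\in\mathcal Q$, and define the linear functionals
$$\mathcal T_1(y)=\Lambda(U_a^h,U_b^h),\qquad \mathcal T_2(y)=\frac12\int_Iq^\dagger(A)\,U_a\cdot\bar A\,ds-\frac12\int_Jq^\dagger(B)\,U_b\cdot\bar B\,dt .$$
By the Cauchy–Schwarz inequality, $\|\mathcal T_1\|\le Ch^{-1/2}\le C\sqrt n\,n^{-2/5}$ and $\|\mathcal T_2\|\le C\|q^\dagger\|_\Gamma$. Moreover,
$$\|q^\dagger\|_\Gamma^2=n\,\kappa^\top(\mathrm{Id}+nG)^{-1}\,nG\,(\mathrm{Id}+nG)^{-1}\kappa\le n\omega_n^2 .$$
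The Riesz representer $\psi$ of $\mathcal T_1+\mathcal T_2$ therefore has the required norm.

Now take $y=y_m$, and apply Lemma A.2 to $\xi=u_M\circ A$ and $\eta=u_M\circ B$. By (A.3) and (A.4),
$$\theta(m)=\Lambda(U_{a*},U_{b*})+\kappa(q).$$
The functions $\bar\xi$ and $\bar\eta$ are bounded by $C$ and have $C$-Lipschitz derivatives. Thus $\|K\|+\|q\|\le C$, and $U_a=\bar\xi+K^\top\bar A$ and $U_b=\bar\eta-K\bar B$ also have $C$-Lipschitz derivatives. Symmetry of the windows gives
$$|\mathcal T_1(y_m)-\Lambda(U_{a*},U_{b*})|\le Ch^2 .$$
By (A.2), $\mathcal T_2(y_m)=q^{\dagger\top}Gq$. Consequently
$$|\kappa(q)-\mathcal T_2(y_m)|=|\kappa^\top(\mathrm{Id}+nG)^{-1}q|\le\omega_n\|q\|\le C\omega_n .\qquad\square$$

**Proof of Theorem 3(ii).** Let $R$ be $\hat R$ with $y_m$ in place of $\hat y_m$. Consider the weights $\gamma_i^\circ=\psi(S_i,T_i)/\{nf(S_i,T_i)\}$. By Lemma B.1, $E\|\gamma^\circ\|_2^2\le Cr_n^2$.

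By (4.1), $y_m(w)=\sum_j\int_0^1m_j(v)\zeta_j(w,v)\,dv$, where $\zeta_j=(2j-1)\ell_{1-j}1\{a_j<v\le b_j\}$ is bounded by one. Since $|m_j|\le1$,
$$\sup_{m\in\mathcal M}\Big|\sum_i\gamma_i^\circ y_m(W_i)-\iint\psi\,y_m\Big|\le\sum_{j=0}^1\int_0^1\Big|\sum_i\big\{\gamma_i^\circ\zeta_j(W_i,v)-E[\gamma_i^\circ\zeta_j(W_i,v)]\big\}\Big|\,dv .$$
Each inner sum has independent centered terms, and its second moment is at most $E\|\gamma^\circ\|_2^2$. Minkowski's inequality and Lemma B.1 give $E[R(\gamma^\circ)^2]\le Cr_n^2$.

For $\delta_n\le1/(2L)$, we have $|\hat y_m-y_m|\le C\delta_n$ uniformly over $\mathcal M$, and $|\hat\Xi_i-\Xi_i|\le C\delta_n$. Since $\|\gamma\|_1\le\sqrt n\|\gamma\|_2$,
$$\hat R(\hat\gamma)\le\hat R(\gamma^\circ)\le C(1+\sqrt n\delta_n)R(\gamma^\circ). \tag{B.1}$$

For the true $m$, decompose
$$\hat\theta-\theta=\sum_i\hat\gamma_i\{\Xi_i-y_m(W_i)\}+\Big\{\sum_i\hat\gamma_i\hat y_m(W_i)-\theta(m)\Big\}+\sum_i\hat\gamma_i\{\hat\Xi_i-\Xi_i+y_m(W_i)-\hat y_m(W_i)\}.$$
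The weights $\hat\gamma$ depend only on $W_1,\dots,W_n$. Given these variables, the terms $\Xi_i-y_m(W_i)$ are independent, centered, and bounded by $C$. The first sum therefore has conditional second moment at most $C\hat R(\hat\gamma)^2$.

In absolute value, the second term is at most $\hat R(\hat\gamma)$ and the third is at most $C\sqrt n\,\delta_n\hat R(\hat\gamma)$. Thus
$$E(\hat\theta-\theta)^2\le C(1+\sqrt n\delta_n)^2E[\hat R(\hat\gamma)^2],$$
and (B.1) completes the proof. $\square$

### B.3 The logit model

**Proof of Corollary 2.** Constants may now depend on the fixed quantities in the corollary. Let $\lambda=e^\alpha$. The polynomial $q_\lambda$ vanishes on $\Gamma_a$ and equals $\lambda(e^\tau-1)p_0(1-p_1)$ on $\Gamma_b$. Hence $\|q_\lambda\|_\Gamma\asymp|\tau|$.

Formula (A.10) holds for every $\tau$, because $\partial_0q_\lambda$ depends only on $p_1$ and $\partial_1q_\lambda$ only on $p_0$. Using a multiple of $q_\lambda$ in the definition of $\omega_n$ gives $\omega_n\gtrsim(1+n\tau^2)^{-1/2}$.

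For the reverse bound, write $q=xq_\lambda+q^\perp$, with coefficient vector $q^\perp$ orthogonal to $q_\lambda$. The arc $\Gamma_a$ does not depend on $\tau$, and only multiples of $q_\lambda$ vanish on it. Therefore $\|q^\perp\|\lesssim\|q\|_\Gamma$. Next,
$$|x\tau|\lesssim\|xq_\lambda\|_\Gamma\le\|q\|_\Gamma+\|q^\perp\|_\Gamma\lesssim\|q\|_\Gamma .$$
So $|\tau|\,\|q\|\lesssim\|q\|_\Gamma$. Every $q$ admitted in the definition of $\omega_n$ thus satisfies $|\kappa(q)|\lesssim\|q\|\lesssim\min\{1,(|\tau|\sqrt n)^{-1}\}$. $\square$
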